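# Equitable loads on a path: one recursion for split and unsplit demand

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of $p$ facilities among the $n$ nodes of a path, with positive edge lengths and nonnegative demands, so that the largest load is minimized when demand goes to a closest facility. Berman, Drezner, Tamir and Wesolowsky solved this problem in $O(n)$ time for $p=2$. For general $p$ they obtained the bounds $O(pn^3)$ and $O(n^3\log n)$ when tied demand cannot be split, and $O(p^5n^7)$ when it can. We give a short, self-contained proof of all these bounds by working with cumulative loads. The three dynamic programs for general $p$ are replaced by one recursion with two indices, which solves both versions in $O(pn^2\log n)$ arithmetic operations.

**Keywords** Equitable loads · Facility location · Path · Dynamic programming

## 1 Introduction

Demand arises at the $n$ nodes of a path, and $p$ of these nodes are to receive facilities. Every node is served by a facility nearest to it, and the busiest facility should carry as little demand as possible. In problem $P_1$ a node with two nearest facilities must be given wholly to one of them. In problem $P_2$ its demand may be divided between them.

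The main result of Berman et al. (2009) is the efficient solution of these problems on a path. Their proof has four parts:

- an analysis of weighted medians, which solves both problems in $O(n)$ time for $p=2$;
- a dynamic program with three indices and a separate branch for ties, which solves $P_1$ in $O(pn^3)$ time;
- a second dynamic program, placed inside a binary search, which solves $P_1$ in $O(n^3\log n)$ time;
- a discretization of the possible splits, followed by a dynamic program with four indices whose details are omitted, which gives $O(p^5n^7)$ for $P_2$.

Minimizing the largest territory in a network goes back at least to Hakimi et al. (1992). Huang (2014) minimized the range of the loads on a path, and Ducoffe (2022) studied the addition of one facility to a given set. We know of no later proof of the four bounds above.

The problem is also related to cutting a sequence of weights into $p$ consecutive blocks, where a load bound is tested by moving each cut as far to the right as the bound allows (see Pınar and Aykanat 2004). Similar sweeps are used in competitive location on a path (Lazar and Tamir 2013; Maharaj 2026). In our problem the cuts cannot be chosen freely, since each lies halfway between two facilities. The observation behind our proof is that the greedy rule becomes valid again *once the location of the next facility is fixed*: the more demand the earlier facilities have served, the better. The position of the cut and the amount split are therefore a single number to be maximized, and neither has to be an index of the dynamic program.

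Three ideas are taken from Berman et al. (2009): the list of candidate optimal values, binary search over such a list, and the merging of two lists of distances when $p=2$. None of their results is assumed. Their results on trees and general networks are not treated here.

Section 2 describes the feasible load vectors. Section 3 derives the $O(n)$ bound for $p=2$ and an $O(pn^2\log n)$ bound for all $2\le p\le n$, for both problems. The latter implies the other three bounds listed above.

## 2 Problem definition

Let $v_1,\dots,v_n$ be the nodes of the path, in order. Edge lengths are positive, so we view the nodes as points $x_1<\dots<x_n$ on a line. Node $v_i$ has demand $w_i\ge0$. Put $W_0=0$, $W_i=w_1+\dots+w_i$ and $W=W_n$.

Let $2\le p\le n$. A solution places facilities at exactly $p$ nodes, with indices $s_1<\dots<s_p$, and allocates each demand to closest facilities: to a single one in $P_1$, and in any proportions in $P_2$. The load of a facility is the total demand allocated to it, and the maximum load is to be minimized. Running times count arithmetic operations and comparisons.

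For $a<b$, let $l(a,b)$ be the total demand strictly to the left of the midpoint $(x_a+x_b)/2$, and let $u(a,b)$ be the total demand at or to the left of it. Both are among $W_1,\dots,W_{n-1}$. Define

$$
C(a,b)=\begin{cases}\{l(a,b),\,u(a,b)\}&\text{for }P_1,\\[2pt] [\,l(a,b),\,u(a,b)\,]&\text{for }P_2.\end{cases}
$$

**Lemma 1** *The load vectors attainable with facilities $s_1<\dots<s_p$ are exactly the vectors $(c_1-c_0,\dots,c_p-c_{p-1})$ with*

$$
c_0=0,\qquad c_p=W,\qquad c_k\in C(s_k,s_{k+1})\quad(1\le k<p).
$$

*Proof* Let $c_k$ be the total load of the first $k$ facilities, and let $m_k$ be the midpoint of facilities $k$ and $k+1$. The first $k$ facilities serve all the demand to the left of $m_k$ and none to its right. Hence $c_k$ equals $l(s_k,s_{k+1})$ plus the amount that a node at $m_k$, if there is one, sends to facility $k$. The possible values form the set $C(s_k,s_{k+1})$. The midpoints are distinct, so these choices are independent. □

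We call the numbers $c_k$ *cuts*. As the proof shows, an allocation can be read off from the facilities and the cuts in one pass along the path.

## 3 Problems $P_1$ and $P_2$ on a path

### 3.1 Problems $P_1$ and $P_2$ for $p=2$

Here there is one free cut $c$, and the objective is $\max(c,W-c)$. By Lemma 1 we need the point of $\bigcup_{a<b}C(a,b)$ nearest to $W/2$. Each of $W_1,\dots,W_{n-1}$ is available, because $C(i,i+1)=\{W_i\}$. In $P_1$ there are no other values, so a scan of this list solves the problem.

In $P_2$ the point of $C(a,b)$ nearest to $W/2$ is an endpoint, and thus already on the list, unless $l(a,b)<W/2<u(a,b)$. These inequalities say that the midpoint of $v_a$ and $v_b$ is a node $v_i$ with $W_{i-1}<W/2<W_i$. At most one index $i$ has the latter property. If it exists, we merge the sorted lists $(x_i-x_a)_{a<i}$ and $(x_b-x_i)_{b>i}$ and look for a common entry. A common entry gives a pair with the cut $W/2$, which is optimal. Otherwise the result of the scan is optimal. We have proved the following.

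**Lemma 2** *On a path with $p=2$, each of $P_1$ and $P_2$ is solvable in $O(n)$ time.*

### 3.2 Testing a load bound for $p\ge2$

Fix a real number $\lambda$. We ask whether some solution has all its loads at most $\lambda$.

A *$k$-chain ending at $b$* consists of indices $s_1<\dots<s_k=b$ and cuts $c_0=0,c_1,\dots,c_{k-1}$ such that

$$
c_h\in C(s_h,s_{h+1})\quad\text{and}\quad c_h\le c_{h-1}+\lambda\qquad(1\le h<k).
$$

Let $f_k(b)$ be the largest last cut $c_{k-1}$ of such a chain, with $\max\emptyset=-\infty$. The sets $C(a,b)$ are compact, so the maximum is attained whenever a chain exists. In words, $f_k(b)$ is the most demand that the first $k-1$ facilities can serve within the bound when facility $k$ is at $v_b$.

A $k$-chain ending at $a$ can be extended by an index $b>a$ and a cut $c\in C(a,b)$ exactly when $c\le c_{k-1}+\lambda$. So some $k$-chain ending at $a$ admits this extension if and only if $c\le f_k(a)+\lambda$. Therefore

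$$
f_1(b)=0,\qquad f_{k+1}(b)=\max\{\,c:\ a<b,\ \ c\in C(a,b),\ \ c\le f_k(a)+\lambda\,\}. \tag{1}
$$

By Lemma 1, a solution with all loads at most $\lambda$ amounts to a $p$-chain with $W-c_{p-1}\le\lambda$. Thus such a solution exists if and only if

$$
W\le\max_b f_p(b)+\lambda. \tag{2}
$$

Each $C(a,b)$ is an interval or has at most two points, so its largest element not exceeding a given number is found in constant time. Evaluating (1) takes one such step for each of the $O(pn^2)$ triples $(k,a,b)$. If we record a maximizing $a$ for each entry, the facilities and cuts are recovered by tracing back from (2). This gives the next lemma.

**Lemma 3** *Given the tables $l$ and $u$, for either problem we can find a solution with maximum load at most $\lambda$, or determine that none exists, in $O(pn^2)$ time.*

### 3.3 An algorithm for problems $P_1$ and $P_2$ for $p\ge2$

It remains to decide which values of $\lambda$ to test. The form of the optimal value was observed by Berman et al. (2009). We prove it by the usual argument for systems of difference inequalities.

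**Lemma 4** *For either problem on a path, the optimal value $\lambda^*$ belongs to*

$$
\Lambda=\{(W_j-W_i)/q:\ 0\le i,j\le n,\ \ q=1,\dots,p\}.
$$

*Proof* In $P_1$ every cut is some $W_i$, so every load belongs to $\Lambda$.

For $P_2$, take an optimal solution with facilities $s_k$ and cuts $c_k$. Write $C(s_k,s_{k+1})=[l_k,u_k]$ for $1\le k<p$, and set $l_0=u_0=0$ and $l_p=u_p=W$. Let

$$
\mu=\max_{0\le h<k\le p}\frac{l_k-u_h}{k-h}\in\Lambda .
$$

Since $l_k-u_h\le c_k-c_h\le(k-h)\lambda^*$, we have $\mu\le\lambda^*$. Now put

$$
c'_k=\min_{0\le h\le k}\{u_h+(k-h)\mu\}\qquad(0\le k\le p).
$$

The term $h=k$ equals $u_k\ge l_k$, and every other term is at least $l_k$ by the definition of $\mu$. Hence $l_k\le c'_k\le u_k$. Also $c'_k=\min(u_k,\,c'_{k-1}+\mu)$ for $k\ge1$. By Lemma 1 the cuts $c'_k$ give a solution with all loads at most $\mu$, so $\lambda^*=\mu$. □

**Algorithm 1**

*Step 1:* Compute all $l(a,b)$ and $u(a,b)$, locating each midpoint among $x_1,\dots,x_n$ by binary search.

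*Step 2:* List and sort the elements of $\Lambda$.

*Step 3:* By binary search, find the least $\lambda\in\Lambda$ for which (1) yields (2). Return the solution found for that value.

The test succeeds exactly when $\lambda\ge\lambda^*$, so by Lemma 4 the returned solution is optimal. Step 1 takes $O(n^2\log n)$ time. Since $|\Lambda|\le p(n+1)^2$ and $p\le n$, Step 2 takes $O(pn^2\log n)$ time and Step 3 makes $O(\log n)$ tests. Each test costs $O(pn^2)$ by Lemma 3. Together with Lemma 2, this proves the result.

**Theorem 1** *On a path with $n$ nodes, positive edge lengths and nonnegative demands, both $P_1$ and $P_2$ can be solved in $O(n)$ time when $p=2$, and in $O(pn^2\log n)$ time for every $2\le p\le n$. In particular, $P_1$ can be solved in $O(\min\{pn^3,\,n^3\log n\})$ time and $P_2$ in $O(p^5n^7)$ time.*

For an illustration, take five equally spaced nodes with demands $1,4,2,4,1$, and let $p=3$ and $\lambda=4$. In $P_2$, recursion (1) gives

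$$
f_2=(-\infty,1,4,-\infty,-\infty),\qquad f_3=(-\infty,-\infty,5,7,8).
$$

Since $8+4=W$, the test succeeds. Tracing back gives facilities at $v_1,v_3,v_5$ and cuts $4$ and $8$, so every load is $4$. In $P_1$ the same recursion gives $f_3=(-\infty,-\infty,5,5,-\infty)$, and the test fails. The optimal value of $P_1$ is $5$, attained at $v_2,v_3,v_4$.

## 4 Conclusions

In terms of cumulative loads, the two versions of the equitable location problem on a path differ only in whether $C(a,b)$ is an interval or its pair of endpoints. For a given load bound it is enough to keep the largest cut for each rank and location of the next facility. As a result, recursion (1) does the work of three dynamic programs, with no separate branch for ties and no discretization of the splits. The only algorithmic tools needed besides (1) are sorting, merging and binary search.

The argument relies on the loads being bounded only from above. Under a lower bound on the loads, as in the range objective, the largest cut need not be the best one.
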